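# How Short Can a Domain Be? The Price of Cycles in the Shared Mask of Meta Causal Graph Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for dynamic causal discovery writes the graph of each domain as a shared mask times a private matrix, so that a long history can compensate for short domains. Each domain graph is acyclic, but the mask need not be. We determine what its cycles cost. Consider well-conditioned structural vector autoregressions on $d$ variables with standard Gaussian noise, and let $s$ be the size of the largest strongly connected component of the contemporaneous mask. The minimax number of length-$T$ domains needed to recover the mask is at least $c[\log d+\exp(se^{-CT})]$. Once $T$ exceeds a constant, it is at most $C(s+\log d)\exp(se^{-cT})$. Hence, with $M\gtrsim(s+\log d)^2$ domains, the shortest usable length is $\Theta(1+\log_+(s/\log M))$. An acyclic mask needs $\Theta(\log d)$ domains of constant length, whereas a cyclic one can need $e^{\Theta(d)}$. The upper bound uses an estimator that cancels decoding errors across domains. We also show that the same parameter $s$ governs few-shot adaptation when the mask is known.

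## 1 Introduction

Dynamic Bayesian networks describe a time series by a directed acyclic graph (DAG) of contemporaneous effects together with lagged edges [2]. When interventions keep changing the system, the data split into many short stationary domains, and no single domain may suffice to learn its own graph.

Meta-D²AG, proposed by Gao et al. [1], addresses this setting with the factorization $\mathbf W_{\rm s}\circ\mathbf W_{{\rm p},m}$. The mask $\mathbf W_{\rm s}$ is shared, and the second factor is private to domain $m$. Only the product must be acyclic. The authors observe that the mask, which collects edges from all domains, will generally contain cycles [1, Remark 3.2]. Their identifiability theorem is a population statement that assumes a mask covering the true graph.

This leaves a basic question. *How many domains of a given length does it take to learn the mask, and do its cycles matter?*

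We show that the cycles are decisive. Inside a strongly connected component of the mask, the evidence for the direction of an edge can lie at the far end of a long path, and the route of that path can change from one domain to the next. The learner must then follow the path within each domain, and every step loses some information.

Our **contributions** are the following.

- We prove that orienting one edge can require $\exp(se^{-CT})$ domains. This holds even if that edge is identical in all domains and every domain graph is a directed path.
- We give an estimator that matches this bound up to the constant multiplying $T$ and a factor $O(s+\log d)$. It allows lagged edges and arbitrary dependence among the private weights.
- Given the mask, we show that the minimax structural Hamming distance (SHD) in a new domain is $d\min\{1,se^{-\Theta(T)}\}$, up to constant factors.
- For $T\gtrsim\log(2s)$, we recover the mask in polynomial time.

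## 2 Background and Related Work

Within a domain, the row vector $X_t\in\mathbb R^d$ follows a **structural vector autoregression**
$$X_t=X_tW^a+X_{t-1}W^b_1+\dots+X_{t-p}W^b_p+Z_t,\qquad Z_t\overset{\rm iid}\sim\mathcal N(0,I).\tag{1}$$
An edge is a triple $e=(i,j,l)$. Its weight $w_e$ is $W^a_{ij}$ if $l=0$ (intra-slice) and $(W^b_l)_{ij}$ otherwise (inter-slice). Let $W$ collect all weights, let $G(W)$ be the set of edges with nonzero weight, and put $L(z)=I-W^a-\sum_lz^lW^b_l$. A node set is *ancestral* in a directed graph if no edge enters it from outside.

**One domain.** Equal noise variances make a Gaussian DAG identifiable [3], and conditional variances reveal its order [4]. For well-conditioned models of bounded in-degree, $\Theta(\log d)$ samples are necessary and sufficient [5]. The condition number assumption is removed in [6].

**Many domains.** For undirected graphs that are small perturbations of a common incoherent precision matrix, $\Theta((\log d)/M)$ samples in each of $M$ tasks recover the support union [7]. Tasks and samples are thus interchangeable there. For DAGs, the guarantees of [8] assume a common causal order and require $\Omega(\log d)$ samples per task. The mixed-effects estimator of [9] is consistent as the number of domains grows, assuming Gaussian random effects and an acyclic union graph. Both works concern what we call $s=1$.

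**Cycles.** Unions of DAGs are studied through conditional independence in [10] and through interventions in [11], where cycles affect the size of the interventions. Component size also governs sample complexity in [12], whose block-by-block search resembles our outer loop. That work treats one cyclic non-Gaussian model. To our knowledge, the trade-off between the number and length of domains with a cyclic union has not been studied.

## 3 Learning the Shared Mask

### 3.1 Problem Formulation

Each of $M$ independent domains draws $W$ from an unknown law $\Pi$. We observe one stationary trajectory $X_1,\dots,X_T$ of (1) per domain. The target is the **mask**
$$S=\{e:\Pi(w_e\ne0)>0\}.$$
This is the smallest support of $\mathbf W_{\rm s}$ that can represent almost every domain. Its intra-slice part is denoted by $S^a$.

**Assumptions 1.** Fix $p\ge0$, $\kappa\ge2$, $0<\beta\le1/2$ and $0<\rho\le1/4$. For $d\ge2$ and $1\le s\le d$, the class $\mathcal P(d,s)$ consists of the laws $\Pi$ such that:

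- (i) almost surely, $W^a$ is acyclic and the operator norms of $L(z)$ and $L(z)^{-1}$ are at most $\kappa$ for $|z|\le1$;
- (ii) almost surely, every nonzero weight has magnitude at least $\beta$;
- (iii) every edge of $S$ is present with probability at least $\rho$;
- (iv) every strongly connected component of $S^a$ has at most $s$ nodes.

Feedback through lagged edges does not count towards $s$. Throughout, $c,C,T_0$ denote positive constants depending only on $(p,\kappa,\beta,\rho)$, and they may change between occurrences.

Let $M^*(d,s,T)$ be the least $M$ for which some estimator returns $S$ with probability at least $2/3$ under every $\Pi\in\mathcal P(d,s)$.

### 3.2 Local Regressions and Decoding

Call $(t,i)\in\mathbb Z\times[d]$ a *site*. Equation (1) reads $X\mathcal L=Z$, where $\mathcal L$ is the block Toeplitz operator with symbol $L$. Let $\Gamma$ be the covariance operator over all sites, so that $\Omega=\Gamma^{-1}=\mathcal L\mathcal L^\top$.

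The *skeleton* of $S$ forgets directions and lags. An entry of $\Omega$ vanishes unless the two times differ by at most $p$ and the two nodes are within distance two in the skeleton. A screening step (Lemma A.1) finds an undirected graph $U$ of bounded degree that joins all such node pairs. Write $U[i]$ for $i$ together with its neighbors.

**Independent regressions.** We use Besag's coding method [13]. Color $U$ properly with a constant number $\chi$ of colors. Cut time into blocks of length $2p+1$ and color the blocks cyclically. Node $i$ uses $n=\lfloor T/(\chi(2p+1))\rfloor$ blocks of its own color.

In each such block, the response is the value at $v=(t,i)$, where $t$ is the midpoint. The regressors are the values at the other sites $u\in[t-p,t+p]\times U[i]$. This gives a response vector $y_i\in\mathbb R^n$, a design matrix $V_i$ with $r_i\le C$ columns, and parameters
$$\theta_i=(\gamma_i,\tau_i),\qquad \gamma_i=(-\Omega_{vu}/\Omega_{vv})_u,\qquad\tau_i=1/\Omega_{vv}.\tag{2}$$

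**The decoder.** Given candidate values $x_i$ for the $\theta_i$, use (2) to form the corresponding rows of $\Omega$. Following the polynomial approximation idea of [14], approximate $\Gamma$ by
$$\kappa^{-2}\sum_{k=0}^{R-1}(I-\kappa^{-2}\Omega)^k\tag{3}$$
for a suitable constant $R$.

For disjoint node sets $A$ and $B$, the procedure $\mathrm{Decode}(A,B;x)$ applies the ordering rule of [4] to these covariances. It starts from $A'=A$ and repeats two steps.

1. For each $j\in B\setminus A'$, regress $X_{0,j}$ on the sites $(0,i)$ with $i\in A'\cap U[j]$ and the sites $(-l,i)$ with $1\le l\le p$, $i\in U[j]$.
2. Take the smallest $j$ whose residual variance is below $1+\beta^2/(2\kappa^2)$. *Process* it by adding it to $A'$, and *record* the incoming edges whose coefficients exceed $\beta/2$ in magnitude.

It stops if no node qualifies or an operation is undefined. Let $F_{A,B}(x)$ be the indicator that all of $B$ is processed, and $F_{A,B,e}(x)$ the indicator that $e$ is recorded. These functions use $x_i$ only for $i$ in the set $B^+$ of nodes within $U$-distance $R$ of $B$. Note that $|B^+|\le C|B|$.

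### 3.3 Error Cancellation

Each local regression is inaccurate with probability at most $Ce^{-cT}$. When $T\ll\log s$, nearly every domain may contain an inaccurate regression inside $B^+$, so plugging in least squares estimates is unreliable.

Proposition A.4 replaces each decoder output $F$ by a signed statistic $\widehat F$ of one domain. Its mean is close to the correct output, and its magnitude is at most $\exp(Cse^{-cT})$. The construction uses estimates of increasing precision and caps the number of nodes that may use each level.

The idea is close to robust polynomials [15, 16] and probabilistic error cancellation [17], and it uses multilevel telescoping [18]. Here the inputs are continuous, the error rates are unknown, and the designs are random.

**Algorithm 1: Mask recovery**

1. Compute $U$ from the first $C\log d$ domains. All averages below use the remaining domains.
2. Set $A=\emptyset$ and $\widehat S=\emptyset$. Repeat steps 3–5 until $A=[d]$, then return $\widehat S$.
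3. Find a nonempty $U$-connected set $B\subseteq[d]\setminus A$ with $|B|\le s$ for which $\widehat F_{A,B}$ averages at least $1-\rho/2$. Fail if there is none.
4. Add to $\widehat S$ each edge $e$ entering $B$ for which $\widehat F_{A,B,e}$ averages at least $\rho/2$.
5. Set $A\leftarrow A\cup B$.

## 4 Theoretical Results

All proofs are in Appendix A.

**Theorem 4.1. Number of Domains.** *Under Assumptions 1,*
$$c\left[\log d+\exp\!\big(se^{-CT}\big)\right]\ \le\ M^*(d,s,T)\ \le\ C(s+\log d)\exp\!\big(se^{-cT}\big).$$
*The lower bound holds for all $T\ge1$, and the upper bound for all $T\ge T_0$.*

Let $T^*(d,s,M)$ be the least $T$ with $M^*(d,s,T)\le M$, and write $\log_+x=\max\{0,\log x\}$.

**Corollary 4.2. Domain Length.** *If $M\ge C(s+\log d)^2$, then*
$$T^*(d,s,M)=\Theta\Big(1+\log_+\frac{s}{\log M}\Big).$$

*Remark 4.3.* Fix $T\ge T_0$. For acyclic masks, $M^*=\Theta(\log d)$. For unrestricted masks, that is $s=d$, we get $M^*=e^{\Theta(d)}$. In the latter case, even $\exp(d^{0.99})$ domains must each have length $\Omega(\log d)$. This is the order needed to learn a single DAG with no history [5].

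**Identifiability.** Taking $s=d$ shows that the law of $T_0$ consecutive observations determines the mask, with $T_0$ independent of $d$. The covering condition in [1, Theorem A.1] is much cheaper: by Lemma A.1, $O(\log d)$ short domains yield a bounded-degree superset of $S$. However, extra edges can enlarge the strongly connected components, and the next result shows that this can be costly.

**Adaptation.** Suppose the learner is given $S$ and one trajectory from a new domain. Measure the SHD by $|\widehat G\,\triangle\,G(W)|$, and let $\mathcal R^*(d,s,T)$ be its minimax expectation over $\mathcal P(d,s)$.

**Theorem 4.4. Few-Shot Error.** *For all $T\ge1$,*
$$c\,d\min\{1,se^{-CT}\}\le\mathcal R^*(d,s,T)\le C\,d\min\{1,se^{-cT}\}.$$
*The lower bound holds even if the learner knows $\Pi$.*

Thus, in the worst case, unlimited history still leaves $\Omega(d)$ wrong edges until the new domain has lasted $\Omega(\log s)$ steps.

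**Complexity.** Algorithm 1 searches over up to $dC^s$ sets. Above the threshold length, this search can be avoided.

**Theorem 4.5. Efficient Recovery.** *If $T\ge C\log(2s)$ and $M\ge Cs(s+\log d)$, then $S$ can be recovered with probability at least $2/3$ using $\mathrm{poly}(d,M,T)$ arithmetic operations.*

## 5 A Hard Family of Domains

The lower bounds come from a ladder with nodes $(k,+)$ and $(k,-)$ in layers $k=0,\dots,\ell$. Given signs $\sigma=(\sigma_0,\dots,\sigma_\ell)$, let $W_\sigma$ be the intra-slice path
$$(\ell,\sigma_\ell)\to\dots\to(1,\sigma_1)\to(0,\sigma_0)\to(0,-\sigma_0)\to(1,-\sigma_1)\to\dots\to(\ell,-\sigma_\ell).$$
All its weights are $1/2$, and there are no other edges.

Let $\Pi_0$ draw all signs independently and uniformly. Let $\Pi_+$ and $\Pi_-$ condition this law on $\sigma_0=+$ and $\sigma_0=-$. We have $\|W^a\|=1/2$, and each mask edge has probability at least $1/4$. After adding isolated nodes, all three laws belong to $\mathcal P(d,s)$ whenever $2\ell+2\le s$.

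Under $\Pi_+$, the edge $(0,+)\to(0,-)$ occurs in every domain. Under $\Pi_-$, its reverse does. We show that the posterior law of $\sigma$ is an Ising chain whose only external field acts on $\sigma_\ell$. Information about the middle edge must therefore cross $\ell$ layers, and each layer destroys a fraction at least $e^{-CT}$ of it.

## 6 Conclusion

A shared mask reduces the required domain length from $\log d$ to $1+\log_+(s/\log M)$, up to constants. Unless the history is nearly exponential in $s$, any saving beyond a constant factor comes from the mask having small strongly connected components. This suggests penalizing large components when the shared parameters are trained.

**Limitations.** We treat linear models with known Gaussian noise variances and independent domains, whereas [1] also allows nonlinear mechanisms and dependent domains. The lower bounds are worst-case and use equal weights. The constants multiplying $T$ do not match, and we do not know whether the prefactor $s+\log d$ can be reduced to $\log d$. We report no experiments.

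## A Technical Appendix

We write $\mathbb P_W$ and $\mathbb E_W$ for probability and expectation given $W$. By (i), the stationary solution of (1) depends only on present and past noise, and the spectra of $\Gamma$ and $\Omega$ lie in $[\kappa^{-2},\kappa^2]$. Also $\Omega_{vv}\ge1$, so $\tau_i\in[\kappa^{-2},1]$ and $\|\gamma_i\|_\infty\le\kappa^2$.

Rows and columns of $\mathcal L$ have norm at most $\kappa$. By (ii), each node therefore meets at most $2\kappa^2/\beta^2$ edges of $G(W)$. Taking expectations and using (iii), it meets at most $\Delta=\lceil2\kappa^2/(\beta^2\rho)\rceil$ edges of $S$.

Sections A.1–A.4 assume $T\ge T_0$.

### A.1 Screening

**Lemma A.1.** *From $C\log d$ domains one can compute in polynomial time a graph $U$ that, with probability at least $5/6$, has degree at most $C$ and joins all distinct nodes within distance two in the skeleton of $S$.*

*Proof.* Set
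$$g_{ij}=\max_{|l|\le p}|\Gamma_{(0,i),(l,j)}|,\qquad\alpha=\frac{\beta}{2\kappa^2\sqrt\Delta(1+\kappa\Delta)},\qquad\rho'=\frac\rho{(\Delta+1)^2}.$$
Call a pair of distinct nodes *strong* if $\Pi(g_{ij}\ge\alpha)\ge\rho'$.

Fix $e=(i,j,l)\in S$ with $i\ne j$. Let $Q$ consist of $j$ and the tails of all edges of $S$ entering $j$, so $|Q|\le\Delta+1$. In a domain containing $e$, let $P$ be the parent sites of $v=(0,j)$, with weight vector $w$. Then $\Gamma_{PP}w=\Gamma_{Pv}$.

Link two sites of $P\cup\{v\}$ if their covariance has magnitude at least $\alpha$. Suppose the component $P'$ of $(-l,i)$ does not contain $v$. Then each entry of
$$\Gamma_{P'P'}w_{P'}=\Gamma_{P'v}-\Gamma_{P',P\setminus P'}\,w_{P\setminus P'}$$
has magnitude at most $\alpha(1+\kappa\Delta)$. This gives $\|w_{P'}\|_2\le\beta/2$, contradicting (ii).

Hence, with probability at least $\rho$, pairs with $g\ge\alpha$ connect $i$ to $j$ within $Q$. The probability that some non-strong pair in $Q$ has $g\ge\alpha$ is less than $\rho$. So a path of at most $\Delta$ strong pairs connects $i$ to $j$.

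Define $\widehat g_{ij}$ using the sample covariances $(T-2p)^{-1}\sum_{t=p+1}^{T-p}X_{t,i}X_{t+l,j}$. Given $W$, each is a Gaussian quadratic form with variance at most $2\kappa^4/(T-2p)$. For large $T_0$, Chebyshev's inequality gives $\mathbb P_W(|\widehat g_{ij}-g_{ij}|>\alpha/3)\le\rho'/8$.

Let $U_0$ contain the pairs with $\widehat g_{ij}\ge2\alpha/3$ in at least a fraction $\rho'/2$ of the domains. By Hoeffding's inequality and a union bound, with probability at least $5/6$ it contains all strong pairs, and only pairs with $\Pi(g_{ij}\ge\alpha/3)\ge\rho'/8$. Since $\sum_jg_{ij}^2\le\kappa^4$, its degree is then at most $72\kappa^4/(\alpha^2\rho')$. Let $U$ join the nodes within $U_0$-distance $2\Delta$. ∎

From now on, fix a graph $U$ with these properties.

### A.2 Regressions and Decoding

Let $\mathcal V$ be the σ-field generated by the values at non-response sites, and put $h_i=\operatorname{tr}\big((V_i^\top V_i)^{-1}\big)$.

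**Lemma A.2.** *Given $W$ and $\mathcal V$, the vectors $y_i$ are independent with laws $\mathcal N(V_i\gamma_i,\tau_iI)$. Moreover, $\mathbb P_W(h_i>C/T)\le Ce^{-cT}$, and $\mathbb P_W(h_i>x)\le Cx^{-4}$ for all $x>0$.*

*Proof.* Since the coloring is proper, no regressor is a response site. Thus every $V_i$ is $\mathcal V$-measurable, and $\Omega_{vv'}=0$ for distinct response sites.

The residual at a response site $v$ is $\xi_v=\sum_u\Omega_{vu}X_u/\Omega_{vv}$. It satisfies
$$\operatorname{Cov}(\xi_v,X_u)=\frac{\mathbf 1\{u=v\}}{\Omega_{vv}},\qquad \operatorname{Cov}(\xi_v,\xi_{v'})=\frac{\Omega_{vv'}}{\Omega_{vv}\Omega_{v'v'}}.$$
Joint Gaussianity gives the first claim.

The entries of $V_i$ come from distinct sites, so their covariance is at least $\kappa^{-2}I$. In law, $V_i=V'+\kappa^{-1}V''$, where $V''$ has independent standard normal entries and is independent of $V'$.

The $k$th diagonal entry of $(V_i^\top V_i)^{-1}$ is the inverse squared distance of column $k$ from the span of the others. Condition on $V'$ and the other columns of $V''$. That squared distance is then $\kappa^{-2}$ times a noncentral $\chi^2_{n-r_i+1}$ variable, which stochastically dominates the central one. Therefore
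$$\mathbb P_W(h_i>x)\le r_i\,\mathbb P\big(\chi^2_{n-r_i+1}<r_i\kappa^2/x\big).$$
The first tail bound follows from chi-square concentration. The second follows once $n-r_i+1\ge8$, since $\mathbb P(\chi^2_8<z)\le z^4$. ∎

**Lemma A.3.** *There are constants $R$ and $\delta>0$ with the following property. Suppose $A$ is ancestral in $W^a$ and $\|x_i-\theta_i\|_\infty\le\delta$ for all $i\in B^+$. Then $\mathrm{Decode}(A,B;x)$ processes exactly those nodes of $B$ whose $W^a$-ancestors all lie in $A\cup B$. It records exactly the edges of $G(W)$ entering those nodes.*

*Proof.* First use exact covariances. Let $A'$ be ancestral and $j\notin A'$. Then $Z_{0,j}$ is independent of the regressors and the parents of $(0,j)$.

If $A'$ contains all intra-slice parents of $j$, the regression returns the true weights and residual variance $1$. Otherwise the residual is $Z_{0,j}$ plus an independent linear combination of sites, in which one coefficient has magnitude at least $\beta$. Its variance is then at least $1+\beta^2/\kappa^2$.

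The series (3) is within $\kappa^2(1-\kappa^{-4})^R$ of $\Gamma$ in operator norm. For fixed $R$, each entry that we use is a polynomial in boundedly many entries of $\Omega$, and these are Lipschitz functions of the $\theta_i$ near their true values. Regression coefficients and residual variances are uniformly continuous near covariance matrices of bounded size with spectrum in $[\kappa^{-2},\kappa^2]$. Choosing $R$ large and then $\delta$ small therefore preserves every threshold decision.

By induction, $A'$ stays ancestral, so every processed node has all its ancestors in $A\cup B$. If some node with this property remained unprocessed, a topologically first one would qualify, and the decoder would not have stopped. ∎

### A.3 Error Cancellation

**Proposition A.4.** *Let $F$ be a $[0,1]$-valued Borel function of the candidate parameters of $N\ge1$ nodes. There is a statistic $\widehat F$ of one domain with $|\widehat F|\le\exp(CNe^{-cT})$ such that*
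$$|\mathbb E_W\widehat F-F(\theta)|\le\rho/8$$
*whenever $F$ is constant on $\{x:\|x-\theta\|_\infty\le\delta\}$.*

*Proof.* In Steps 1 and 2 we fix one node and drop its index.

**Step 1: An ideal output density.** Let $\widehat\gamma$ be the least squares estimate, and let $\widehat\tau$ be the residual sum of squares divided by $n-r$. Given $\mathcal V$,
$$\widehat\theta=\theta+(\sqrt\tau\,\zeta_1,\ \tau\zeta_2),\qquad\zeta_1\sim\mathcal N\big(0,(V^\top V)^{-1}\big),\qquad\zeta_2\sim\frac{\chi^2_{n-r}}{n-r}-1,$$
with $\zeta_1,\zeta_2$ independent. The conditional law of $\zeta=(\zeta_1,\zeta_2)$ depends only on $V$.

Let $q(V)=\mathbb P(\|\zeta\|_\infty>\delta/2\mid V)$. Lemma A.2 and the Gaussian and chi-square tail bounds give a constant $c_0>0$ such that
$$\mathbb P_W(\|\widehat\theta-\theta\|_\infty>\delta)\le\mathbb E_W\,q(V)\le C\epsilon_0,\qquad\epsilon_0=e^{-c_0T}.\tag{4}$$

Fix a smooth probability density $\psi$ supported in $[-\delta/2,\delta/2]^{r+1}$. Put $\zeta'=\zeta\,\mathbf 1\{\|\zeta\|_\infty\le\delta/2\}$ and define
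$$\widehat\nu^{\,0}(x)=\psi(x-\widehat\theta),\qquad\nu_\theta(x)=\mathbb E\big[\psi\big(x-\theta-(\sqrt\tau\,\zeta_1',\tau\zeta_2')\big)\mid V\big].$$
Since $\tau\le1$, the probability density $\nu_\theta$ is supported within $\delta$ of $\theta$. The conditional mean of $\widehat\nu^{\,0}$ is within $2q(V)$ of $\nu_\theta$ in $L^1$.

**Step 2: More precise estimates of $\nu_\theta$.** Because $\zeta'$ is bounded, each $\theta$-derivative of $\nu_\theta(x)$ is bounded uniformly in $x$, $V$ and $T$ on a fixed neighborhood of the parameter range. The support in $x$ is also uniformly bounded. Multiply by a smooth cutoff in $\theta$ that equals one on the parameter range. Fourier inversion and integration by parts give, on that range,
$$\nu_\theta=\int_{\mathbb R^{r+1}}\phi_\omega\,e^{\mathrm i\omega\cdot\theta}\,d\omega,\qquad\|\phi_\omega\|_1\le C(1+|\omega|)^{-r-9}.$$
The functions $\phi_\omega(x)$ depend on $V$ but not on $\theta$.

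We estimate each exponential without bias, in the spirit of [19]. Write $\omega=(\omega_1,\omega_2)$. Choose a unit vector $o$ orthogonal to the columns of $V$, and $\lambda\in\mathbb C$ with $\lambda^2=\omega_1^\top(V^\top V)^{-1}\omega_1+2\mathrm i\omega_2$. Set
$$\mathcal E_\omega=\exp(\mathrm i\,\omega_1\cdot\widehat\gamma+\lambda\,o\cdot y).$$
Given $\mathcal V$, the variable $o\cdot y\sim\mathcal N(0,\tau)$ is independent of $\widehat\gamma$. Hence
$$\mathbb E_W[\mathcal E_\omega\mid\mathcal V]=e^{\mathrm i\omega\cdot\theta},\qquad\mathbb E_W[|\mathcal E_\omega|^2\mid\mathcal V]\le e^{2|\lambda|^2}\le e^{2h|\omega|^2+4|\omega|}.$$

For $k\ge1$, let $\epsilon_k=16^{-k}\epsilon_0$ and
$$\widetilde\nu^{\,k}=\operatorname{Re}\int_{|\omega|\le\epsilon_k^{-1/8}}\phi_\omega\,\mathcal E_\omega\,d\omega.$$
Its conditional bias in $L^1$ is at most $C\epsilon_k$. If $h\le\epsilon_k^{-1/4}$, Minkowski's inequality bounds the conditional mean of $\|\widetilde\nu^{\,k}\|_1^2$ by $Q_k=C\exp(6\epsilon_k^{-1/2})$.

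Let $\widehat\nu^{\,k}=\widetilde\nu^{\,k}$ if $h\le\epsilon_k^{-1/4}$ and $\|\widetilde\nu^{\,k}\|_1\le Q_k/\epsilon_k$. Otherwise let $\widehat\nu^{\,k}=0$. The norm truncation adds at most $\epsilon_k$ to the bias.

Restore the node index and write $\nu_i^k=\mathbb E_W[\widehat\nu_i^{\,k}\mid\mathcal V]$. For all $k\ge0$ we have shown
$$\|\widehat\nu_i^{\,k}\|_1\le\exp(C\epsilon_k^{-1/2}),\qquad\|\nu_i^k-\nu_{\theta_i}\|_1\le b_{i,k},\tag{5}$$
where $b_{i,0}=2q(V_i)$ and $b_{i,k}=C\epsilon_k+\mathbf 1\{h_i>\epsilon_k^{-1/4}\}$ for $k\ge1$. These are functions of the design alone. By (4) and Lemma A.2, $\mathbb E_Wb_{i,k}\le C\epsilon_k$.

**Step 3: The statistic.** Put $\widehat\mu_i^{\,0}=\widehat\nu_i^{\,0}$ and $\widehat\mu_i^{\,k}=\widehat\nu_i^{\,k}-\widehat\nu_i^{\,k-1}$, with conditional means $\mu_i^k$. For $k\ge1$, let $f_{i,k}=2\sum_{k'\ge k-1}b_{i,k'}$. By (5),
$$\sum_{k'\ge k}\|\mu_i^{k'}\|_1\le f_{i,k},\qquad\|\nu_i^{k-1}\|_1\le1+f_{i,k},\qquad\mathbb E_Wf_{i,k}\le C\epsilon_k.\tag{6}$$

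Let $E_k=C_12^kN\epsilon_k$, and let $\mathcal G$ be the event that $\sum_if_{i,k}\le E_k$ for all $k\ge1$. This event is determined by the designs. For a large constant $C_1$, Markov's inequality gives $\mathbb P_W(\mathcal G^c)\le\rho/16$.

Set $K=4+64/\rho$. Call $a\in\{0,1,2,\dots\}^N$ *admissible* if, for every $k\ge1$, at most $KE_k$ of its coordinates equal $k$. There are finitely many admissible vectors because $E_k\to0$. Define
$$\widehat F=\mathbf 1_{\mathcal G}\sum_{a\ \text{admissible}}\int F(x)\prod_i\widehat\mu_i^{\,a_i}(x_i)\,dx.$$

**Step 4: Bias.** Work on $\mathcal G$. By Lemma A.2, taking the conditional mean replaces each $\widehat\mu$ by $\mu$. The series $\sum_k\mu_i^k$ converges absolutely in $L^1$ to $\nu_{\theta_i}$. So the sum over *all* $a$ equals $\int F\prod_i\nu_{\theta_i}=F(\theta)$. It remains to bound the inadmissible terms.

Group these terms by three data: the largest level $k$ whose cap is violated, the set $J=\{i:a_i\ge k\}$, and the values $(a_i)_{i\in J}$. Then $|J|>KE_k$. Within a group, the other coordinates range freely over $\{0,\dots,k-1\}$, so their factors telescope to $\nu_i^{k-1}$. By (6), the inadmissible terms sum in absolute value to at most
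$$\sum_{k\ge1}\ \sum_{|J|>KE_k}\ \prod_{i\in J}f_{i,k}\prod_{i\notin J}(1+f_{i,k})\ \le\ \sum_{k\ge1}e^{E_k}\sum_{j>KE_k}\frac{E_k^j}{j!}.$$

For $E>0$,
$$\sum_{j>KE}\frac{E^j}{j!}\le e^{-KE}(e^{3E}-1)\le3Ee^{(3-K)E}.$$
Since $E_{k+1}=E_k/8$, the conditional bias is at most
$$3\sum_{k\ge1}E_ke^{-(K-4)E_k}\le\frac{24}7\sum_{k\ge1}\int_{E_{k+1}}^{E_k}e^{-(K-4)z}\,dz\le\frac4{K-4}=\frac\rho{16}.$$
Adding $\mathbb P_W(\mathcal G^c)$ gives $\rho/8$.

**Step 5: Magnitude.** We have $\|\widehat\mu_i^{\,0}\|_1=1$, and $\|\widehat\mu_i^{\,k}\|_1\le\Lambda_k:=\exp(C\epsilon_k^{-1/2})$ for $k\ge1$. Therefore
$$|\widehat F|\le\prod_{k\ge1}\ \sum_{0\le j\le KE_k}\binom Nj\Lambda_k^j\le\prod_{k\ge1}(\Lambda_k/\epsilon_k)^{KE_k}(1+\epsilon_k)^N.$$
The logarithm of the right side is at most $CN\sum_k2^k\epsilon_k^{1/2}\le CN\epsilon_0^{1/2}$. ∎

### A.4 Upper Bounds

**Upper bound in Theorem 4.1.** Consider all pairs $(A,B)$ in which $A$ is ancestral in $S^a$ and $B$ is a $U$-connected set of at most $s$ nodes disjoint from $A$.

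There are at most $dC^s$ such sets $B$, since each is traced by a walk of length at most $2s$ in $U$. The decoder depends on $A$ only through $A\cap\bigcup_{j\in B}U[j]$, and at most $Cs$ edges are eligible to be recorded. So there are at most $dC^s$ distinct functions $F_{A,B}$ and $F_{A,B,e}$, each involving at most $Cs$ nodes.

Almost surely $A$ is ancestral in $W^a$. By Lemma A.3, Proposition A.4 then applies to each of these functions. Take $C(s+\log d)\exp(Cse^{-cT})$ fresh domains. By Hoeffding's inequality and a union bound, with probability at least $5/6$ every average is within $\rho/4$ of its target $\mathbb E_\Pi F(\theta)$. Work on this event.

The target of $F_{A,B}$ is the probability that $A\cup B$ is ancestral in $W^a$. It equals $1$ if $A\cup B$ is ancestral in $S^a$, and by (iii) it is at most $1-\rho$ otherwise. So step 3 accepts exactly the ancestral extensions.

Such an extension always exists: take a source strongly connected component of $S^a$ restricted to $[d]\setminus A$. For an accepted $B$, the target of $F_{A,B,e}$ is $\Pi(w_e\ne0)$, so step 4 adds exactly the edges of $S$ entering $B$.

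Including the screening step, the success probability is at least $2/3$. Increasing $T_0$ and halving $c$ absorbs the constant $C$ inside the exponential. ∎

**Upper bound in Theorem 4.4.** The empty graph has SHD at most $Cd$, which also covers $T<T_0$. For $T\ge T_0$, construct $U$ directly from $S$.

For each strongly connected component $B$ of $S^a$, let $A$ be the set of its ancestors outside $B$, and run $\mathrm{Decode}(A,B;\widehat\theta)$. By Lemma A.3 and (4), this errs with probability at most $Cse^{-cT}$. An error costs at most $C|B|$ edges. Summing over components gives $Cdse^{-cT}$. ∎

**Proof of Theorem 4.5.** After screening, use the plug-in statistics $F(\widehat\theta)$ in place of $\widehat F$. Put $\eta=\rho/(2^\Delta s)$. By (4), for $T\ge C\log(2s)$ each run of the decoder violates the conclusion of Lemma A.3 with probability at most $\eta/8$.

Apply Chernoff bounds to the same $dC^s$ functions as before. With $C\eta^{-1}(s+\log d)$ domains, the following hold simultaneously with probability at least $5/6$:

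- every statistic with mean at most $\eta/8$ averages less than $\eta/2$;
- every statistic with mean at least $7\eta/8$ averages more than $\eta/2$;
- every average is within $\rho/8$ of its mean.

Maintain the set $A$ and a set $H$ of intra-slice edges, both initially empty. For $j\notin A$ and $P\subseteq U[j]$, let $B(j,P)$ be the nodes outside $A$ that reach $P\cup\{j\}$ along $H$, allowing paths of length zero. The *candidates* are those sets $B(j,P)$ with at most $s$ nodes. There are $O(d)$ of them. While $H\subseteq S^a$ and $A$ is ancestral in $S^a$, they are $U$-connected.

In each round, look for a candidate that records an intra-slice edge outside $H$ with frequency at least $\eta/2$. If there is one, add that edge to $H$. It belongs to $S^a$ by the first property. Otherwise, perform steps 3–5 of Algorithm 1 on the candidates. These steps are correct by the third property.

We must check that step 3 has an acceptable candidate. Let $B^*$ be a source component outside $A$, and suppose some edge of $S^a$ with head in $B^*$ is missing from $H$. That edge is present with probability at least $\rho$. In such a domain, let $j$ be a topologically first node of $B^*$ with an incoming intra-slice edge outside $H$, and let $P$ be its intra-slice parents. By the choice of $j$, all its $W^a$-ancestors lie in $A\cup B(j,P)$. Also $B(j,P)\subseteq B^*$.

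There are at most $2^\Delta s$ possible pairs $(j,P)$, so one occurs with probability at least $\eta$. Its candidate records a fixed edge outside $H$ with probability at least $7\eta/8$, so the round adds an edge.

Consequently, in a round that adds no edge, $H$ contains every edge of $S^a$ with head in $B^*$. Then $B^*=B(j,\emptyset)$ for any $j\in B^*$, and it is an acceptable candidate. There are at most $(\Delta+1)d$ rounds, each taking polynomial time. ∎

### A.5 Lower Bounds

We use the ladder of Section 5.

**Lemma A.5.** *Under $\Pi_0$, for all $T\ge1$ and $0\le j<\ell$,*
$$\mathbb E\,\big|\mathbb E[\sigma_j\mid X_1,\dots,X_T]\big|\le\exp\big(-(\ell-j)e^{-11T}\big).$$

*Proof.* Let $x_{k,\pm}\in\mathbb R^T$ be the data at node $(k,\pm)$. Put $D_k=x_{k,+}-x_{k,-}$ and $J_k=\frac14\langle D_{k-1},D_k\rangle$. Up to a constant, the log-density under $W_\sigma$ is
$$-\frac12\sum_i|x_i|^2-\frac18\sum_{i\ne\text{sink}}|x_i|^2+\frac12\sum_{i\to i'}\langle x_i,x_{i'}\rangle.$$
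The part that depends on $\sigma$ is
$$\frac18|x_{\ell,-\sigma_\ell}|^2+\sum_{k=1}^\ell J_k\,\sigma_{k-1}\sigma_k.$$
Under the posterior, $\sigma_\ell$ and the products $\sigma_{k-1}\sigma_k$ are therefore independent, and the products have means $\tanh J_k$. Thus
$$|\mathbb E[\sigma_j\mid X_1,\dots,X_T]|\le\prod_{k=j+1}^\ell|\tanh J_k|.\tag{7}$$

We bound the expectation of this product for fixed $\sigma$ by a drift argument. Write $u_k=x_{k,\sigma_k}$, $v_k=x_{k,-\sigma_k}$ and $Y_k=|u_k|^2+|v_k|^2$. Let $\mathcal F_k$ be generated by layers $0,\dots,k$.

Every node on the path has variance in $[1,4/3]$. Given $\mathcal F_{k-1}$, the vectors $u_k$ and $v_k$ are independent, with
$$v_k\sim\mathcal N(v_{k-1}/2,\,I),\qquad u_k\sim\mathcal N(a_ku_{k-1}/2,\ a_kI).$$
Here $a_k=\varsigma^2/(1+\varsigma^2/4)\in[4/5,1]$, where $\varsigma^2$ is the variance of node $(k,\sigma_k)$. Hence
$$\mathbb EY_k\le8T/3,\qquad\mathbb E[Y_k\mid\mathcal F_{k-1}]\le Y_{k-1}/4+2T.\tag{8}$$

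Let $\varepsilon=e^{-9T}$, and suppose $Y_{k-1}\le16T$. Then $|D_{k-1}|\le|u_{k-1}|+|v_{k-1}|\le6\sqrt T$. The component of $D_k$ along $D_{k-1}$ is conditionally normal, with variance in $[1,2]$ and mean of magnitude at most $3\sqrt T$. It lies within $1/(3\sqrt T)$ of zero with probability at least
$$\frac2{3\sqrt T}\cdot\frac{e^{-6T}}{\sqrt{4\pi}}\ge2\varepsilon.$$
On that event $|\tanh J_k|\le|J_k|\le1/2$. So
$$Y_{k-1}\le16T\quad\Longrightarrow\quad\mathbb E[\,|\tanh J_k|\mid\mathcal F_{k-1}]\le1-\varepsilon.\tag{9}$$

Let $\Phi_k=1+\varepsilon Y_k/(8T)$ and write $\Phi_{k-1}=1+z$. By (8),
$$\mathbb E[\,|\tanh J_k|\,\Phi_k\mid\mathcal F_{k-1}]\le\mathbb E[\,|\tanh J_k|\mid\mathcal F_{k-1}]+z/4+\varepsilon/4.$$
If $z\le2\varepsilon$, then (9) bounds the right side by $1-3\varepsilon/4+z/4$. If $z>2\varepsilon$, it is at most $1+z/4+\varepsilon/4\le1-\varepsilon/2+5z/8$. In both cases it is at most $(1-\varepsilon/2)\Phi_{k-1}$.

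Iterating, and using $\Phi_\ell\ge1$ and $\mathbb E\Phi_j\le1+\varepsilon/3$, we obtain
$$\mathbb E\prod_{k=j+1}^\ell|\tanh J_k|\le(1-\varepsilon/2)^{\ell-j}(1+\varepsilon/3)\le e^{-(\ell-j)\varepsilon/6}.$$
Since $\varepsilon/6\ge e^{-11T}$, the lemma follows from (7). ∎

**Lower bound in Theorem 4.1.** For $s\ge4$, take $\ell=\lfloor s/2\rfloor-1\ge s/5$. The total variation distance between the one-domain data laws under $\Pi_+$ and $\Pi_-$ equals $\mathbb E|\mathbb E[\sigma_0\mid X_1,\dots,X_T]|$. For $M$ domains it is at most $M$ times as large.

The two masks differ, so success with probability $2/3$ requires total variation at least $1/3$. Lemma A.5 gives
$$M^*\ge\tfrac13\exp(\ell e^{-11T})\ge\tfrac13\exp(se^{-13T}).\tag{10}$$
For $s\le3$ the last expression is below one, so the final bound holds in that case too.

For the logarithmic term, fix $d'=\lfloor d/2\rfloor$ disjoint intra-slice edges of weight $1/2$. Let $\Pi_*$ include each independently with probability $1/2$, and let $\Pi_e$ do the same but always omit $e$. All these laws belong to $\mathcal P(d,1)$.

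Reveal the $M$ graphs to the learner. The likelihood ratios of $\Pi_e^{\otimes M}$ to $\Pi_*^{\otimes M}$ are $2^M\mathbf 1\{e\text{ never appears}\}$. Under $\Pi_*$ they are independent, with mean $1$ and variance $2^M-1$. So the average of the alternatives is within total variation $\frac12\sqrt{(2^M-1)/d'}$ of $\Pi_*^{\otimes M}$. This must be at least $1/3$, which gives $M^*\ge\log_2(1+4d'/9)\ge c\log d$. ∎

**Proof of Corollary 4.2.** For $M\ge C(s+\log d)^2$, the prefactor in the upper bound of Theorem 4.1 is at most $\sqrt M$. Any $T\ge T_0$ with $se^{-cT}\le\frac12\log M$ therefore suffices. Conversely, (10) forces $T\ge\frac1{13}\log(s/\log(3M))$, and always $T\ge1$. ∎

**Lower bound in Theorem 4.4.** For $s\ge4$, take $\ell$ as above. Let $\Pi$ consist of $\lfloor d/(2\ell+2)\rfloor\ge d/(8\ell)$ independent copies of $\Pi_0$, and reveal $\Pi$ to the learner.

In each copy, the edges between layers $j$ and $j+1$ determine $\sigma_j$. By Lemma A.5, any estimate of those edges is wrong with probability at least $\frac12\big(1-\exp(-(\ell-j)e^{-11T})\big)$. Summing over $0\le j<\ell$ gives $c\,\ell\min\{1,\ell e^{-11T}\}$ per copy. Summing over copies proves the claim.

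For $s\le3$, use $\Pi_*$. The Kullback–Leibler divergence between the data laws with a given edge absent and present is $T/8$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [20] shows that each of the $d'$ edges is misclassified with probability at least $\frac14e^{-T/8}$. ∎
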